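# The Price of Quantizing the Magnitude: Tight Convergence Rates for Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) algorithm that sends finitely many bits must quantize the magnitude of each update as well as its direction. For GQFedWAvg, the algorithm of Li, Cui, and Lau, the known bound charges this step an error of order $K_0^{-1/2}$ after $K_0$ global iterations. In this paper, we determine how far this error can be reduced on smooth nonconvex losses in high dimension. First, we bound the second moments of three classes of unbiased magnitude quantizers from above and below. Then, we construct a loss function that converts a second-moment lower bound for any given quantizer into a lower bound on the actual convergence error. Finally, we optimize the quantizers, weights, local iteration counts, and step sizes. With $N$ workers, exact local gradients, and $\tilde s$ positive magnitude levels per node, the optimal worst-case error has order

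- $K_0^{-1}+(\tilde sK_0)^{-2/3}$ for uniform levels,
- $K_0^{-2\tilde s/(2\tilde s+1)}$ for the best fixed levels, and
- $K_0^{-1}\big(1+\frac{\ln K_0}{\tilde s}\big)\big(1+\frac{\ln K_0}{N\tilde s}\big)$ for levels drawn with shared randomness, when $\tilde s\ge2$.

We also treat nodes with unequal numbers of levels.

## I. Introduction

In FL over an edge computing system, the server and workers quantize their messages to save time and energy. Many analyses quantize the direction of an update and regard its magnitude as exact [2], [3]. Li, Cui, and Lau [1] removed this idealization. Their algorithm, GQFedWAvg, rounds magnitudes at random to a uniform grid on both links and combines the workers' updates with adjustable weights. The rounding adds two terms to their convergence bound. These terms remain even with exact gradients and directions, and they slow the guarantee from $K_0^{-1}$ to $K_0^{-1/2}$. It is natural to ask how much of this loss is due to the analysis, how much to the grid, and how much is unavoidable. Two lines of work bear on the question.

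Firstly, [4]–[9] study the design and limits of quantizers. Geometric levels are used for normalized coordinates in [4] and for magnitudes in [5]. Shared randomness is shown to reduce the variance of one-bit scalar codes in [6], and exactly optimal one-bit codes are found in [7]. A logarithmic penalty for one-bit mean estimation under finite variance is proved in [8], and a trade-off between bits and relative variance in [9]. The closest work on magnitudes is that of Mayekar and Tyagi [5]. For convex problems, they prove lower bounds for uniform magnitude quantizers and obtain a nearly optimal rate with a doubly logarithmic number of magnitude bits. However, their difficulty comes from unbounded gradients, and their lower bounds on magnitude quantization do not cover arbitrary levels. In [1], gradients are bounded and the difficulty comes from small magnitudes.

Secondly, [10]–[12] prove lower bounds for nonconvex optimization. In [10], [11], the hard compressors are sparsifiers whose retained entries are exact, so magnitudes cost nothing. Drori and Shamir [12] show that the usual analysis of stochastic gradient descent (SGD) is tight. However, they choose the noise themselves and place it in directions orthogonal to the gradient. The noise of a magnitude quantizer is parallel to the update, depends on its size, and is chosen by the algorithm designer.

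In summary, these results determine neither the rate of GQFedWAvg nor the best rate for a given number of magnitude levels. Our contributions are as follows.

- **Quantization Design and Limits:** We bound the second moment of the uplink–downlink cascade for uniform, fixed, and shared random levels. The lower bounds allow arbitrary unbiased encoders.
- **Convergence Lower Bound:** For every choice of magnitude quantizers, we bound the actual worst-case error from below. The bound allows arbitrary weights, unequal local iteration counts, and nonincreasing step sizes, and it uses no sampling noise.
- **Optimization of Algorithm Parameters:** We find the optimal order of the error in each class. In particular, $\log_2\ln K_0+O(1)$ magnitude bits per message are necessary and sufficient to retain the rate $K_0^{-1}$.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb I[\cdot]$ is the indicator function, and $t_+=\max\{t,0\}$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

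## II. System Model

The server has index $0$, and the workers have indices in $\mathcal N=\{1,\dots,N\}$. As in [1], the workers draw i.i.d. samples and seek a stationary point of $f:\mathbb R^D\to\mathbb R$. The initial model is $\mathbf x_1=\mathbf 0$.

**Assumption 1 (Losses).** The gradient of $f$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le R^2/L$. Sample gradients are unbiased, with norm at most $R$ and variance at most $\sigma^2$.

We fix the initial gap at $R^2/L$ to shorten the formulas. Enlarging it by some factor preserves our lower bounds and enlarges our upper bounds by at most that factor.

In global iteration $k\in\{1,\dots,K_0\}$, worker $n$ takes $K_n$ SGD steps from $\mathbf x_k$ with step size $\gamma_k$ and mini-batch size $B$. Let $\mathbf v_n$ be the average of its $K_n$ mini-batch gradients. For weights $W_n\ge0$ summing to one, define
$$\bar K=\sum_nW_nK_n,\qquad \alpha_n=W_nK_n/\bar K,\qquad \eta_k=\gamma_k\bar K .$$
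One iteration of GQFedWAvg is
$$\mathbf a=\sum_{n\in\mathcal N}\alpha_n\mathbf Q_n(\mathbf v_n),\qquad \mathbf u=\mathbf Q_0(\mathbf a),\qquad \mathbf x_{k+1}=\mathbf x_k-\eta_k\mathbf u. \tag{1}$$
Here $\mathbf Q_n(\mathbf v)=G_n(\|\mathbf v\|)\,\mathbf S_n(\mathbf v/\|\mathbf v\|)$ and $\mathbf Q_n(\mathbf 0)=\mathbf 0$. The direction quantizer $\mathbf S_n$ is that of [1], [2]: it rounds each coordinate, without bias, to an adjacent multiple of $1/s_n$. We allow $s_n=\infty$, which means exact directions. The magnitude quantizers $G_n$ are to be designed.

**Assumption 2 (Quantizers).** Every node has $s_n\ge\sqrt D$. The random map $G_n:[0,\Delta_n]\to[0,\Delta_n]$ satisfies $\mathbb E\,G_n(y)=y$, where $\Delta_n=R$ for the workers and $\Delta_0=2R$. Each quantizer has the same law in every iteration, and all uses of quantizers have independent randomness.

Since $\|\mathbf S_n\|\le2$, the range $\Delta_0=2R$ suffices, and $\|\mathbf u\|\le4R$. Node $n$ spends $\log_2(\tilde s_n+1)$ bits on the magnitude. We consider three classes.

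- **Uniform:** $G_n$ rounds to an adjacent multiple of $\Delta_n/\tilde s_n$, as in [1].
- **Fixed:** $G_n$ takes values in a fixed set with at most $\tilde s_n$ positive levels.
- **Shared:** the set of at most $\tilde s_n$ positive levels is drawn from a seed. The seed is independent of the input and known to the sender and its receivers.

In the last two classes, any unbiased rule may select the output. We write
$$\tilde S=\sum_{n\in\mathcal N}\tilde s_n,\qquad \theta=\frac1{\tilde s_0}+\frac1{\tilde S},\qquad \hat s=\min\Big\{\tilde s_0,\ \max_{n\in\mathcal N}\tilde s_n\Big\}.$$

The convergence error is the quantity bounded in [1, Theorem 1]:
$$\mathrm{err}(f)=\frac{\sum_k\gamma_k\,\mathbb E\|\nabla f(\mathbf x_k)\|^2}{\sum_k\gamma_k}.$$
To isolate quantization, let $\mathcal E$ be the supremum of $\mathrm{err}(f)$ under Assumption 1 with $\sigma=0$. A lower bound on $\mathcal E$ is also a worst-case lower bound for every $\sigma$ and $B$.

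## III. Quantization Scheme Design and Limits

In this section, we first bound the second moment of $\mathbf u$ for three designs. Then, we give lower bounds for the three classes.

Call the cascade in (1) *$(\beta,\epsilon)$-bounded* if all deterministic inputs with $\|\mathbf v_n\|\le R$ satisfy
$$\mathbb E\|\mathbf u\|^2\le\beta\Big(\epsilon^2+\sum_n\alpha_n\|\mathbf v_n\|^2\Big). \tag{2}$$
This has the form of [1, Lemma 1(ii)]. One cascade satisfies (2) for many pairs, and the best pair depends on $K_0$.

**Lemma 1 (Achievable Second Moments).** The following pairs are achievable.

(i) For uniform quantizers, $\alpha_n=\tilde s_n/\tilde S$, and any $\epsilon>0$: $\beta=16+8\theta R/\epsilon$.

(ii) For any $r>1$ and suitable fixed quantizers and weights: $\beta=16r$ and $\epsilon=Rr^{-\hat s}$.

(iii) If every $\tilde s_n\ge2$, then for any integer $\Lambda\ge1$, suitable shared quantizers, and $\alpha_n=\tilde s_n/\tilde S$:
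$$\beta=196\Big(1+\frac{2\Lambda}{\tilde s_0}\Big)\Big(1+\frac{2\Lambda}{\tilde S}\Big),\qquad\epsilon=R\,2^{-\Lambda}.$$

*Proof:* See Appendix A. ∎

For $0<y\le R$, call inputs with $\|\mathbf v_n\|\le R$ *$y$-aligned* if two conditions hold:

- some unit vector $\mathbf e$ satisfies $\langle\mathbf v_n,\mathbf e\rangle\ge\max\{y,\|\mathbf v_n\|/2\}$ for all $n$;
- $\mathbf v_n=\mathbf v_{n'}$ whenever $K_n=K_{n'}$.

Let $\underline m(y)$ be the infimum of $\mathbb E\|\mathbf u\|^2$ over these inputs. Jensen's inequality and $\|\mathbf u\|\le4R$ give
$$y^2\le\underline m(y)\le16R^2. \tag{3}$$

**Lemma 2 (Unavoidable Second Moments).** The following hold for all weights and local iteration counts.

(i) For uniform quantizers and every $y$,
$$\underline m(y)\ge\frac{Ry}8\Big(\frac1{\tilde s_0}+\sum_n\frac{\alpha_n^2}{\tilde s_n}\Big)\ge\frac{\theta Ry}8 .$$

(ii) For any fixed quantizers and $r\ge2$, some $y\in[Rr^{-\hat s},R]$ satisfies $\underline m(y)\ge ry^2/(16N^2)$. The factor $N^2$ can be omitted if $\hat s=\tilde s_0$.

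(iii) For any shared quantizers and $\Lambda>0$, some $y\in[Re^{-\Lambda},R]$ satisfies
$$\underline m(y)\ge\frac{y^2}4\Big(1+\frac\Lambda{16\tilde s_0}\Big)\Big(1+\frac\Lambda{64\tilde S}\Big).$$

*Proof:* See Appendix B. ∎

## IV. Convergence Analysis

In this section, we convert both lemmas into bounds on the convergence error.

### A. Upper Bound

The upper bound follows from the standard descent argument for SGD [13].

**Theorem 1 (Upper Bound).** Suppose that Assumptions 1 and 2 hold, and that (2) holds for all inputs that can occur. Let $\gamma_k=\gamma$, $\eta=\gamma\bar K$, and $\omega=L\gamma\max_nK_n$. If $\omega\le1/3$ and $L\eta\beta\le1/8$, then
$$\mathrm{err}(f)\le\frac{4R^2}{L\eta K_0}+2L\eta\beta\Big(\epsilon^2+\frac{4\sigma^2}B\Big)+\frac{15\omega^2\sigma^2}B.$$
In particular, if $\max_nK_n\le2\beta\bar K$, the choice $\eta=1/(8L\beta)$ gives
$$\mathrm{err}(f)\le\frac{32\beta R^2}{K_0}+\frac{\epsilon^2}4+\frac{3\sigma^2}B. \tag{4}$$

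*Proof:* See Appendix C. ∎

### B. Lower Bound

Lemma 2 alone does not limit the algorithm. A quantizer may have a large second moment only near one magnitude, and the iterates may leave that magnitude quickly. Our main theorem shows that a suitable loss prevents them from benefiting in this way.

**Theorem 2 (Lower Bound for Every Quantizer).** Suppose that Assumption 2 holds, $D\ge K_0$, and
$$\gamma_1\ge\dots\ge\gamma_{K_0}>0,\qquad L\gamma_1K_n\le1,\quad n\in\mathcal N. \tag{5}$$
Then, for an absolute constant $c>0$,
$$\mathcal E\ge c\sup_{0<y\le R}\min\Big\{y^2,\ \frac{R^2\,\underline m(y)}{K_0\,y^2}\Big\}. \tag{6}$$

*Proof:* See Appendix D. ∎

The second part of (5) is the usual restriction on local work. For equal weights, it follows from [1, (14)].

The hard loss slopes downward along one coordinate. An unusually long step throws two auxiliary coordinates onto rising staircases, and at least one lands on a flat tread and stays there. The height gained in this way cancels the descent made by short steps. The use of flat regions to cancel descent is due to Drori and Shamir [12]. The new feature is that one function works for random, state-dependent step lengths, with no added noise.

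**Corollary 1 (Order of the Error for a Given System).** Suppose that Assumption 2 holds, $D\ge K_0$, directions are exact, and all workers have the same $K_n$. Suppose that
$$m(y)=\mathbb E\Big[G_0\Big(\sum_n\alpha_nG_n(y)\Big)^2\Big]$$
is nondecreasing, as it is for rounding to adjacent points of arbitrary fixed grids. Then, with the infimum taken over step sizes satisfying (5),
$$\inf\mathcal E\asymp\sup_{0<y\le R}\min\Big\{y^2,\ \frac{R^2m(y)}{K_0y^2}\Big\}.$$

*Proof:* All inputs are equal, so $\underline m=m$, and Theorem 2 gives the lower bound. Denote the supremum by $\epsilon^2$ and put $\beta=K_0\epsilon^2/R^2$. Taking $y=R$ shows that $\beta\ge1$. If $\epsilon=R$, the upper bound is immediate. Otherwise, $m(y)\le\beta y^2$ for $y>\epsilon$, and monotonicity gives $m(y)\le\beta\epsilon^2$ for $y\le\epsilon$. Thus (4) gives $\mathcal E\le33\epsilon^2$. ∎

For each such system, an analysis based on (2) therefore loses only a constant factor, provided that it uses the best pair $(\beta,\epsilon)$.

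## V. Optimization of Algorithm Parameters

### A. Problem Formulation

In [1], the parameters are chosen to minimize an upper bound on the error. We minimize the worst-case error itself, for a given number of iterations and given magnitude bit budgets.

**Problem 1 (Worst-Case Error Minimization).** Fix $D\ge K_0\ge2$, the numbers $\tilde s_n$ and $s_n\ge\sqrt D$, and one of the three classes. Find the infimum $\mathcal E^*$ of $\mathcal E$ over the quantizers in that class, the weights, the local iteration counts, and the step sizes, subject to Assumption 2 and (5).

### B. Solution

**Theorem 3 (Optimal Convergence Errors).**

(i) For uniform quantizers,
$$\mathcal E^*\asymp R^2\Big(\frac1{K_0}+\Big(\frac\theta{K_0}\Big)^{2/3}\Big).$$

(ii) For fixed quantizers, there are absolute constants $c',C'>0$ such that
$$\frac{c'}{N^2}\,R^2K_0^{-\frac{2\hat s}{2\hat s+1}}\le\mathcal E^*\le C'R^2K_0^{-\frac{2\hat s}{2\hat s+1}}.$$
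The factor $N^2$ can be omitted if $\hat s=\tilde s_0$, for example if all nodes have the same budget.

(iii) For shared quantizers with every $\tilde s_n\ge2$,
$$\mathcal E^*\asymp\frac{R^2}{K_0}\Big(1+\frac{\ln K_0}{\tilde s_0}\Big)\Big(1+\frac{\ln K_0}{\tilde S}\Big).$$

A constant step size attains each upper bound.

*Proof:* For the upper bounds, take $K_n=1$ and combine Lemma 1 with (4). In the three cases, choose
$$\epsilon=R(\theta/K_0)^{1/3},\qquad r=K_0^{1/(2\hat s+1)},\qquad \Lambda=\lceil\log_2K_0\rceil,$$
respectively.

For the lower bounds, (3) and (6) at $y=R$ give $\mathcal E\ge cR^2/K_0$. We now combine (6) with Lemma 2.

In case (i), take $y=R(\theta/K_0)^{1/3}\le R$. The minimum in (6) is at least $y^2/8$.

In case (ii), use the same $r$ as above, for which $r^{-2\hat s}=r/K_0$. If $r<2$, the bound $cR^2/K_0$ suffices. Otherwise, apply Lemma 2(ii).

In case (iii), take $\Lambda=\frac14\ln K_0$. The second entry of the minimum in (6) is at least of the claimed order. So is the first, since $y^2\ge R^2K_0^{-1/2}\ge R^2(1+\ln K_0)^2/(16K_0)$. ∎

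**Remark 1 (Comparison with [1]).** With initial gap $R^2/L$, the first and sixth terms of [1, (17)] have sum $\Omega(R^2/(\tilde s_0\sqrt{K_0}))$ for every parameter choice. For fixed bit budgets, Theorem 3 shows that the true exponent for uniform quantizers is $2/3$. With two magnitude bits per node, moving the levels raises it to exactly $6/7$. With a common budget $\tilde s$, the rate $K_0^{-1}$ requires $\tilde s=\Omega(\sqrt{K_0})$ for uniform levels and $\tilde s=\Omega(\ln K_0)$ in the other two classes, and these budgets suffice.

**Remark 2 (Unequal Resources).** With fixed levels, only the server and the best worker determine the exponent. With shared levels, the workers' numbers of levels add, while the uplink and downlink penalties multiply.

**Remark 3 (Weights).** For equal $s_n$, minimizing the seventh term of [1, (17)] at fixed $\bar K$ gives $\alpha_n\propto\tilde s_n^2$. Theorem 3(i) is attained by $\alpha_n\propto\tilde s_n$, and the difference can matter. Let one worker have $\lceil\sqrt N\rceil$ positive levels and each other worker have one, with $\tilde s_0\ge N$ and $K_0\ge N^2$. The quadratic rule gives $\sum_n\alpha_n^2/\tilde s_n\asymp N^{-1/2}$, whereas $\theta\asymp N^{-1}$. By Lemma 2(i) and Theorem 2, its actual worst-case error exceeds the optimum by a factor $\Omega(N^{1/3})$.

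## VI. Conclusion

This paper determined the order of the error caused by magnitude quantization in GQFedWAvg. A sharper analysis improves $K_0^{-1/2}$ to $K_0^{-2/3}$. Geometric levels improve the exponent further, and shared randomness leaves only logarithmic factors. One family of losses shows that none of these rates can be improved within its class.

The lower bounds concern the update (1) under Assumption 2, condition (5), and $D\ge K_0$. They do not cover biased quantizers or ranges that change over time, as in [14]. Their constants are very small and have not been optimized. We also do not claim that the sampling-noise terms in Theorem 1 are tight.

## Appendix A: Proof of Lemma 1

Write $y_n=\|\mathbf v_n\|$, $\bar y^2=\sum_n\alpha_ny_n^2$, and $t=\sum_n\alpha_nG_n(y_n)$. Then
$$\mathbb Et\le\bar y,\qquad\|\mathbf a\|\le2t,\qquad\|\mathbf u\|\le2G_0(\|\mathbf a\|).$$

First, we show (i). As in [2], uniform rounding has variance at most $y\Delta_n/\tilde s_n$ at input $y$. Hence $\mathbb Et^2\le\bar y^2+R\bar y/\tilde S$, and
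$$\mathbb E\|\mathbf u\|^2\le16\big(\mathbb Et^2+R\,\mathbb Et/\tilde s_0\big)\le16(\bar y^2+\theta R\bar y).$$
The claim follows from $\bar y\le(\epsilon^2+\bar y^2)/(2\epsilon)$.

Next, we show (ii), using geometric levels as in [4], [5]. Give weight one to a worker with $\tilde s_n\ge\hat s$. It rounds to adjacent points of $\{0,Rr^{1-\hat s},\dots,Rr^{-1},R\}$, and the server uses twice these levels. Let $\ell$ be the smallest positive worker level that is at least $\bar y$. Then $\ell\le r\max\{\bar y,\epsilon\}$. Since $\|\mathbf a\|\le2\ell$, the server's magnitude is also at most $2\ell$. Therefore,
$$\mathbb E\|\mathbf u\|^2\le8\ell\,\mathbb E\|\mathbf a\|\le16\ell\bar y\le16r(\epsilon^2+\bar y^2).$$

Finally, we show (iii). The design spreads messages over dyadic scales, as does the estimator of [8]. Node $n$ divides the grid $\{\Delta_n2^{-1},\dots,\Delta_n2^{-\Lambda}\}$ into
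$$P_n=\lceil\Lambda/(\tilde s_n-1)\rceil\le1+2\Lambda/\tilde s_n$$
blocks of at most $\tilde s_n-1$ points. The seed selects one block uniformly. The available levels are that block, $0$, and $\Delta_n$.

For input $y$, let $\ell$ be the smallest grid point that is at least $P_ny$. If $\ell$ is available, the node sends it with probability $P_ny/\ell$. If there is no such grid point, it sets $\ell=\Delta_n$ and sends it with probability $y/\ell$. In all other cases it sends $0$.

The output equals $\ell$ with overall probability $y/\ell$, so it is unbiased. Also $\ell\le2P_ny+2\epsilon$, so
$$\mathbb EG_n(y)^2=\ell y\le3P_ny^2+\epsilon^2 .$$
Since $\alpha_nP_n\le1+2\Lambda/\tilde S$, we obtain $\mathbb Et^2\le4(1+2\Lambda/\tilde S)(\bar y^2+\epsilon^2)$. Substituting this into $\mathbb E\|\mathbf u\|^2\le48P_0\,\mathbb Et^2+4\epsilon^2$ proves (iii).

## Appendix B: Proof of Lemma 2

Define
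$$\tau_n(\lambda)=\sup_{y}\mathbb E\big[G_n(y)\,\mathbb I[G_n(y)<\lambda]\big],\qquad \tau(\mu)=\sum_{n\in\mathcal N:\,\alpha_n>0}\alpha_n\tau_n(\mu/\alpha_n).$$
Unbiasedness gives
$$\mathbb EG_n(y)^2\ge\lambda\,\mathbb E\big[G_n(y)\,\mathbb I[G_n(y)\ge\lambda]\big]\ge\lambda\,(y-\tau_n(\lambda))_+. \tag{7}$$

Fix $y$-aligned inputs and define $t$ as in Appendix A. Let $t'$ be the sum of those terms $\alpha_nG_n$ of $t$ that are at least $\mu$. Then $\mathbb Et'\ge y-\tau(\mu)$, and either $t'=0$ or $t'\ge\mu$.

We have $\mathbb E\|\mathbf a\|\ge y$ and $\mathbb E\|\mathbf u\|^2\ge\mathbb EG_0(\|\mathbf a\|)^2$. Given the workers' quantized magnitudes, the conditional mean of $\mathbf a$ has norm at least $t/2$. Jensen's inequality and (7) now give
$$\mathbb E\|\mathbf u\|^2\ge\lambda\,\mathbb E(\|\mathbf a\|-\tau_0(\lambda))_+\ge\lambda(y-\tau_0(\lambda)), \tag{8}$$
$$\mathbb E\|\mathbf u\|^2\ge\tfrac14\mathbb Et^2\ge\tfrac14\sum_n\alpha_n^2\,\mathbb EG_n(y_n)^2\ge\tfrac\mu4(y-\tau(\mu)). \tag{9}$$
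If $\tau_0(\lambda)\le\mu/4$, they also give
$$\mathbb E\|\mathbf u\|^2\ge\lambda\,\mathbb E(t/2-\mu/4)_+\ge\tfrac\lambda4\mathbb Et'\ge\tfrac\lambda4(y-\tau(\mu)). \tag{10}$$

First, we show (i). Here $\tau_n(\Delta_n/\tilde s_n)=0$. By (7)–(9), $\underline m(y)$ is at least both $2Ry/\tilde s_0$ and $\frac14Ry\sum_n\alpha_n^2/\tilde s_n$. Average these bounds, and use $\sum_n\alpha_n^2/\tilde s_n\ge1/\tilde S$, which follows from the Cauchy–Schwarz inequality.

Next, we show (ii). Select the server if $\hat s=\tilde s_0$, and otherwise select a worker with $\alpha_n\ge1/N$. The selected node $n$ has at most $\hat s$ positive levels. One of them is $\Delta_n\ge R$, by unbiasedness at $\Delta_n$. Thus one of the $\hat s$ intervals $(Rr^{-i},Rr^{1-i})$, $1\le i\le\hat s$, contains no level.

Put $\lambda=Rr^{1-i}$ and $y=2\lambda/r\le R$. Then $\tau_n(\lambda)\le y/2$. For the server, (8) gives $\underline m(y)\ge ry^2/4$. For the worker, (7) and (9) give $\underline m(y)\ge ry^2/(16N^2)$.

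Finally, we show (iii). The quantity $\tau_n(\lambda)$ is at most the expected sum of the levels below $\lambda$. Each positive level $\ell$ satisfies $\int_\ell^\infty\ell\lambda^{-2}d\lambda=1$. Hence
$$\int_0^\infty\frac{\tau_0(\lambda)}{\lambda^2}d\lambda\le\tilde s_0,\qquad\int_0^\infty\frac{\tau(\mu)}{\mu^2}d\mu\le\tilde S .$$
Draw $\ln y$ uniformly from $[\ln R-\Lambda,\ln R]$, and set
$$\mu=\frac{y\Lambda}{8\tilde S},\qquad\lambda=\frac{\mu\Lambda}{16\tilde s_0},\qquad\lambda'=\frac{y\Lambda}{8\tilde s_0}.$$
The mean of $\tau(\mu)/\mu$ is at most $\tilde S/\Lambda$. The means of $\tau_0(\lambda)/\lambda$ and $\tau_0(\lambda')/\lambda'$ are at most $\tilde s_0/\Lambda$. By Markov's inequality, each of
$$\tau(\mu)\le y/2,\qquad\tau_0(\lambda)\le\mu/4,\qquad\tau_0(\lambda')\le y/2$$
fails with probability at most $1/4$. So some $y$ satisfies all three. For this $y$, (3), (8) at $\lambda'$, (9), and (10) give
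$$\frac{\underline m(y)}{y^2}\ge\max\Big\{1,\ \frac\Lambda{16\tilde s_0},\ \frac\Lambda{64\tilde S},\ \frac{\Lambda^2}{1024\tilde s_0\tilde S}\Big\}.$$
The average of these four numbers is the claimed bound.

## Appendix C: Proof of Theorem 1

Condition on $\mathbf x_k$, and write $g=\|\nabla f(\mathbf x_k)\|$ and $\bar\sigma=\sigma/\sqrt B$. Let $d_i$ be the root-mean-square distance between $\nabla f(\mathbf x_k)$ and the gradient at a worker's $i$-th local iterate. The mini-batch gradient there has root-mean-square norm at most $g+\bar\sigma+d_i$. Smoothness gives $d_i\le L\gamma\sum_{j<i}(g+\bar\sigma+d_j)$. By induction,
$$d_i\le\big((1+L\gamma)^i-1\big)(g+\bar\sigma)\le1.2\,\omega(g+\bar\sigma),\qquad i\le K_n. \tag{11}$$
Since $\omega\le1/3$ and the quantizers are unbiased,
$$\mathbb E\|\mathbf v_n\|^2\le4g^2+4\bar\sigma^2,$$
$$\langle\nabla f(\mathbf x_k),\mathbb E\mathbf u\rangle\ge0.6g^2-1.2\,\omega g\bar\sigma\ge0.5g^2-3.6\,\omega^2\bar\sigma^2 .$$
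By smoothness, (2), and $L\eta\beta\le1/8$,
$$\mathbb Ef(\mathbf x_{k+1})\le f(\mathbf x_k)-\frac\eta4g^2+3.6\,\eta\omega^2\bar\sigma^2+\frac{L\eta^2\beta}2(\epsilon^2+4\bar\sigma^2).$$
Taking expectations and summing over $k$ proves the theorem.

## Appendix D: Proof of Theorem 2

We first construct the hard function and establish two lemmas. Then, we choose its scale.

### A. The Hard Function

For $i\in\{0,1\}$, define the staircases
$$U_i=\bigcup_{l\ge0,\ l\equiv i\ (\mathrm{mod}\ 2)}(64^l,\,2\cdot64^l),\qquad\varphi_i(w)=\int_{-\infty}^w\operatorname{dist}(t,\mathbb R\setminus U_i)\,dt .$$
They have three properties.

- **(P1)** The derivative $\varphi_i'$ is nonnegative, $1$-Lipschitz, and zero outside $U_i$. Hence $0\le\varphi_i(w)\le(w-1)_+^2/2$ and $(\varphi_i')^2\le2\varphi_i$.
- **(P2)** If $w\ge128$, then $\varphi_i(w)\ge2^{-28}w^2$. Indeed, take the largest $l\equiv i$ with $2\cdot64^l\le w$. Its interval contributes $64^{2l}/4$, and $w<2\cdot64^{l+2}$.
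- **(P3)** A point of $U_0$ and a point of $U_1$ differ by a factor greater than $32$.

Fix an integer $J\ge3$ and put $D'=2J+3$. Write a point of $\mathbb R^{D'}$ as $\mathbf X=(z,\mathbf w)$, with coordinates $w_{j,i}$ for $0\le j\le J$ and $i\in\{0,1\}$.

Let $b(t)=\cos^2(\pi t/2)\,\mathbb I[|t|\le1]$. Let $\chi(0)=0$, and let $\chi'$ equal $1$ on $[0,2J]$, decrease linearly to $0$ on $[2J,4J]$, and vanish afterwards. Define
$$F_1=-z-\frac1{16}\sum_{j,i}b(z-j)\sin w_{j,i},\qquad\Psi=\sum_{j,i}\varphi_i(w_{j,i}),$$
$$F_2=\chi(\Psi),\qquad F=F_1+F_2 .$$

At most four terms of the sum in $F_1$ are active at any point. Since $|b'|\le\pi/2$ and $|b''|\le\pi^2/2$ almost everywhere, $\|\nabla F_1\|\le1.5$ and $\nabla F_1$ is $2$-Lipschitz.

By (P1), $\|\nabla\Psi\|^2\le2\Psi$. Thus $\|\nabla F_2\|^2\le8J$, and $\nabla F_2$ has Lipschitz constant at most $1+8J/(2J)=5$. Consequently, $F(\mathbf 0)=0$, $\nabla F$ is $7$-Lipschitz, and
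$$0.6\le-\partial_zF\le1.4,\qquad\|\nabla F\|\le5\sqrt J,\qquad F\ge\min\{\Psi,2J\}-z-1. \tag{12}$$

At a given point, call $w_{j,i}$ *past* if $j\le z-1$, *current* if $z-1<j<z+2$, and *future* otherwise. Call the point *regular* if $z\ge0$ and every coordinate that is not past satisfies
$$0\le w_{j,i}\le(z-j+2)_+/6.$$
These coordinates are below $1/2$, so they contribute nothing to $\Psi$ or its gradient.

A step $\mathbf d$ from a regular point $\mathbf X$, with $z$-component $h\ge0$, is *admissible* if it satisfies the following conditions.

- **(A1)** Future coordinates do not move. Each current coordinate increases by an amount in $[0,h/6]$.
- **(A2)** If $z\le J$ and $j^*$ is a nearest integer to $z$, then $w_{j^*,0}$ and $w_{j^*,1}$ each increase by at least $h/100$.
- **(A3)** Past coordinates do not increase. A past coordinate $w_{j,i}\notin U_i$ does not move.
- **(A4)** Some $\xi\in[h/2,2h]$ satisfies $\|\mathbf d+\xi\nabla F(\mathbf X)\|\le\xi\|\nabla F(\mathbf X)\|/10$.

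By (A1), an admissible step ends at a regular point.

### B. Two Lemmas

Set $c_0=2^{-28}10^{-4}$ and $H=2(12800+1/c_0)$. Call a step *quiet* if $\|\nabla F\|\le3H$ at its starting point, and *loud* otherwise. We will have useful information about the quantizers only on quiet steps. The next lemma shows that this is enough.

**Lemma 3.** Let $\mathbf X_1=\mathbf 0,\mathbf X_2,\dots$ be joined by admissible steps with $z$-components $h_1,h_2,\dots$. If $z_k\le J$, then
$$F(\mathbf X_k)\ge\min\{0,Y_k\}-1,\qquad\text{where }Y_k=\sum_{t<k,\ t\text{ quiet}}(h_t^2-Hh_t).$$

*Proof:* All sums below are over $t<k$.

First, consider a step with $h\ge12800$. By (A1) and (A2), both coordinates with index $j^*$ land in $[h/100,h/5]$ and become past. By (P3), at least one lies outside its own set $U_i$. By (A3) it never moves again, and by (P2) it contributes at least $c_0h^2$ to $\Psi$. Different such steps have different indices $j^*$. Therefore $\Psi(\mathbf X_k)\ge c_0\sum(h_t^2-12800h_t)$. Since $z_k=\sum h_t$,
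$$\Psi(\mathbf X_k)-z_k\ge\frac{c_0}2\sum(2h_t^2-Hh_t). \tag{13}$$

Next, we bound the loud steps. There are at most six current coordinates. By (A1) and (P1), they add at most $h^2/12$ to $\Psi$ in any step. The past coordinates never add to $\Psi$.

At a loud step, put $\mathbf g=\nabla F_2(\mathbf X)$. Then $\|\mathbf g\|\ge2H$ and $\|\nabla F(\mathbf X)\|\le2\|\mathbf g\|$. The vector $\mathbf g$ is the past part of $\nabla F(\mathbf X)$, and $\nabla\Psi$ is a multiple of $\mathbf g$ by a factor of at least one.

Let $\mathbf d'$ be the past part of the step. By (A4), $\|\mathbf d'+\xi\mathbf g\|\le\xi\|\mathbf g\|/5$. Suppose $h>0$ and put $\xi'=\min\{\xi,1\}$. Since $\Psi$ is coordinatewise nondecreasing, $\mathbf d'\le\mathbf 0$, and $\nabla\Psi$ is $1$-Lipschitz,
$$\begin{aligned}\Psi(\mathbf X)-\Psi(\mathbf X+\mathbf d')&\ge\Psi(\mathbf X)-\Psi\big(\mathbf X+(\xi'/\xi)\mathbf d'\big)\\&\ge(0.8\,\xi'-0.72\,\xi'^2)\|\mathbf g\|^2\\&\ge0.16\,H^2\min\{h,1\}.\end{aligned}$$
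The resulting bound is trivial for $h=0$. Since $\Psi$ starts at zero and remains nonnegative, its total decrease is at most its total increase. Thus
$$H^2\sum_{\text{loud}}\min\{h_t,1\}\le\sum h_t^2 .$$

Finally, every $h\ge0$ satisfies $Hh\le h^2+H^2\min\{h,1\}$. Hence
$$H\sum_{\text{loud}}h_t\le\sum_{\text{loud}}h_t^2+\sum h_t^2 .$$
Substitution in (13) gives $\Psi(\mathbf X_k)-z_k\ge c_0Y_k/2$. The claim follows from (12), $z_k\le J$, and $c_0\le2$. ∎

For $y,L'>0$, let $\mathbf X$ be the first $D'$ coordinates of $L'\mathbf x/(2y)$, and define
$$\tilde f(\mathbf x)=\frac{4y^2}{L'}F(\mathbf X).$$
Its gradient is $2y\nabla F(\mathbf X)$, padded with zeros, and is $7L'$-Lipschitz.

**Lemma 4.** Suppose that $\|\nabla\tilde f\|\le R$, that $L'\gamma_1K_n\le10^{-4}$ for all workers, and that $s_n\ge10^4\sqrt{D'}$ for all nodes. When (1) is run on $\tilde f$ with exact gradients, every step $\mathbf X_{k+1}-\mathbf X_k$ is admissible, and the inputs are always $y$-aligned.

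*Proof:* We use induction on $k$. Suppose that $\mathbf X_k$ is regular, and put $\mathbf g=\nabla F(\mathbf X_k)$. In the scaled coordinates, each worker runs gradient descent on $F$ with total step size at most $10^{-4}$. Along its path, $z$ increases by at most $1.4\cdot10^{-4}$, and the current coordinates remain in $[0,0.51]$.

Classify the coordinates at $\mathbf X_k$. Every negative gradient along a local path has the following properties.

- Its $z$-component lies in $[0.6,1.4]$, and its future components vanish.
- Its current components lie in $[0,1/16]$. If $z_k\le J$, those with index $j^*$ are at least $0.49\cdot0.87/16>1/40$.
- Its past components are nonpositive. They vanish for coordinates that start outside $U_i$, since those coordinates do not move.
- It lies within $10^{-3}\|\mathbf g\|$ of $-\mathbf g$, by the first inequality of (11) with smoothness constant $7$ and no noise.

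Convex combinations retain these properties. The last one and $\|\mathbf g\|\ge0.6$ show that the inputs are $y$-aligned, with $\mathbf e=\mathbf g/\|\mathbf g\|$.

Magnitude quantization multiplies a vector by a nonnegative scalar. Direction quantization preserves zeros, never reverses a sign, and changes each coordinate by at most $1/s_n$ times the norm. Applying both stages of (1), we can therefore write the scaled step as $\xi(\mathbf v+\boldsymbol\delta)$. Here $\xi\ge0$, $\mathbf v$ is a convex combination of the negative gradients above, and $\boldsymbol\delta\in\mathbb R^{D'}$ satisfies
$$\|\boldsymbol\delta\|_\infty\le\frac{3\cdot10^{-4}\|\mathbf g\|}{\sqrt{D'}}\le0.0015,\qquad\|\boldsymbol\delta\|\le3\cdot10^{-4}\|\mathbf g\| .$$
All workers have the same weak sign in each coordinate, so the step also retains the signs and zeros listed above.

It follows that $0.59\xi\le h\le1.41\xi$. Current coordinates increase by at most $0.064\xi$. If $z_k\le J$, those with index $j^*$ increase by at least $0.023\xi$. Conditions (A1)–(A4) follow. ∎

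### C. Completion of the Proof

Fix $y\in(0,R]$, and define
$$\rho=\min\Big\{\frac{\underline m(y)}{y^2},\ \frac{K_0y^2}{R^2}\Big\},\qquad\bar\eta=\frac1{K_0}\sum_k\eta_k,$$
$$C_1=2000H^3,\qquad C_2=10^8C_1 .$$
We must show that $\mathcal E\ge c\rho R^2/K_0$. By (5), $L\eta_k\le1$ for every $k$.

**Case 1: $L\bar\eta\rho\le C_2$.** Put $g^2=\rho R^2/(4C_2K_0)\le R^2$ and $\ell=R^2/(2Lg)$. Let $f$ depend only on the first coordinate. Its slope is $-g$ up to $\ell$, then rises to zero at rate $L$, and then stays zero. The initial gap is $g\ell+g^2/(2L)\le R^2/L$.

The first coordinate of $\mathbf x_k$ is nonnegative and has mean at most $K_0\bar\eta g\le\ell/2$. By Markov's inequality, $\|\nabla f(\mathbf x_k)\|=g$ with probability at least $1/2$. Hence $\mathcal E\ge g^2/2$, as required.

**Case 2: $L\bar\eta\rho>C_2$.** Choose
$$L'=\frac{C_1}{\bar\eta\rho},\qquad\kappa=\frac{L'}L,\qquad J=\Big\lfloor\frac{R^2}{400y^2}\Big\rfloor,\qquad p_k=L'\eta_k .$$
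By (3) and the definition of $\rho$,
$$\rho>C_2,\qquad\frac\rho{16}\le\frac{R^2}{y^2}\le\frac{K_0}\rho,\qquad\frac{C_1}\rho\le\kappa\le10^{-8},\qquad p_k\le\kappa. \tag{14}$$
Thus $J\ge3$ and $D'\le10^{-8}K_0\le10^{-8}D$. Also $L'\gamma_1K_n\le\kappa$, and (12) gives $\|\nabla\tilde f\|\le R/2$. So Lemma 4 applies. We analyze the run on $\tilde f$ and then modify $\tilde f$ to make it bounded below.

*Step 1: the time horizon.* We have $\sum_kp_k=C_1K_0/\rho$. The indices with $\eta_k\ge\bar\eta/2$ form an initial segment. They carry at least half of this sum, which is more than $J$.

Let $k^*$ be the first index with $\sum_{k\le k^*}p_k\ge J/8$. Then $p_k\ge C_1/(2\rho)$ for $k\le k^*$. Write $\mathbb E_k$ for expectation given the history before iteration $k$. Unbiasedness and (12) give $\mathbb E_kh_k\le2p_k$. Therefore $\mathbb Ez_{k^*}\le J/4$, and
$$\Pr[z_{k^*}>J]\le1/4. \tag{15}$$

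*Step 2: quiet steps.* At a quiet step, (A4) gives
$$\frac{p_k\|\mathbf u\|}{2y}=\|\mathbf X_{k+1}-\mathbf X_k\|\le7Hh_k .$$
The inputs are $y$-aligned, so $\mathbb E_k\|\mathbf u\|^2\ge\rho y^2$. For a quiet step with $k<k^*$, it follows that
$$\mathbb E_kh_k^2\ge\frac{p_k^2\rho}{196H^2}\ge4Hp_k\ge2H\,\mathbb E_kh_k. \tag{16}$$

*Step 3: the loss stays high.* Put $T=\kappa R^2/(16y^2)$. By (14), $T\ge C_1/256\ge7H^3$. Since $\|\mathbf u\|\le4R$, we have $h_k^2\le64\kappa T$. Thus the increments $Z_k=Y_{k+1}-Y_k$ satisfy
$$|Z_k|\le\nu:=64\kappa T+H^2,\qquad\text{and}\qquad6\nu+1\le T .$$
For $k<k^*$, (16) implies $\mathbb E_k|Z_k|\le3\,\mathbb E_kZ_k$. This also holds at loud steps, where $Z_k=0$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain
$$\mathbb E_ke^{-Z_k/(3\nu)}\le1-\frac{\mathbb E_kZ_k}{3\nu}+\frac{\mathbb E_k|Z_k|}{9\nu}\le1 .$$
So $e^{-Y_k/(3\nu)}$, $k\le k^*$, is a nonnegative supermartingale starting at one. Its maximal inequality gives
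$$\Pr\Big[\min_{k\le k^*}Y_k\le-6\nu\Big]\le e^{-2}<1/4 .$$
Combine this with (15) and Lemma 3. With probability at least $1/2$,
$$\tilde f(\mathbf x_k)\ge-\frac{4y^2T}{L'}=-\frac{R^2}{4L}\qquad\text{for all }k\le k^*. \tag{17}$$

*Step 4: truncation.* Let $\phi(t)=t$ for $t\ge-R^2/(2L)$. Below this point, let $\phi'$ fall linearly to zero at $-3R^2/(2L)$ and remain zero. Define $f=\phi\circ\tilde f$. Then $f(\mathbf 0)=0$, $f\ge-R^2/L$, and $\|\nabla f\|\le R/2$. The gradient of $f$ has Lipschitz constant at most
$$7L'+\frac L{R^2}\Big(\frac R2\Big)^2\le L.$$
Hence $f$ satisfies Assumption 1.

Every local iterate lies within $R/(2L)$ of its starting point. On the event (17), all local iterates through iteration $k^*$ therefore satisfy $\tilde f\ge-R^2/(2L)$, where $\nabla f=\nabla\tilde f$. With the same quantizer randomness, the runs on $f$ and $\tilde f$ coincide up to $k^*$ on this event. By (12), they have $\|\nabla f(\mathbf x_k)\|\ge y$ for every $k\le k^*$.

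Since $\gamma_k$ is proportional to $p_k$ and $J\ge R^2/(800y^2)$,
$$\mathrm{err}(f)\ge\frac{y^2}2\cdot\frac{J/8}{C_1K_0/\rho}\ge\frac{\rho R^2}{12800\,C_1K_0}.$$
Taking the supremum over $y$ completes the proof of Theorem 2.
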